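# A Sharp Stability Threshold for Mixture Estimation via Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavy the likelihood ratios of a dictionary can be before entropic stochastic mirror descent (Exp-SMD) stops estimating its mixture weights. Suppose that each of the $M$ components dominates the others on its own tail event, with a ratio of tail index $\alpha_j<1$, so that these ratios have infinite mean. We prove that the weights converge almost surely when $\sum_j(1-\alpha_j)<1$. When the sum exceeds one and a density bound holds, both the last iterate and its Cesàro mean fail with positive probability. The threshold is the same for all step sizes of order $t^{-a}$ with $0<a<1$, however small. For a well-specified mixture of $M$ Gaussians, each stretched along its own axis, the transition occurs at variance ratio exactly $2+1/(M-1)$.

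## I. Introduction

We study when a streaming estimator of mixture weights converges at all. Independent samples from $P^*$ arrive one at a time, and the weights of a dictionary $f_1,\dots,f_M$ are updated by stochastic mirror descent in the entropy geometry. Ahmadypour, Javidi and Koushanfar [1] call this estimator Exp-SMD and analyze it when every ratio $f_i/f_j$ is bounded. Their experiments use categorical and Gaussian dictionaries. The ratios are infinite for the former, and unbounded on $\mathbb R^d$ for the latter. How much of the assumption does the estimator need?

The update is the exponentiated gradient rule of Helmbold et al. [2]. Orseau, Lattimore and Legg [3] showed that it can oscillate violently on an adversarial sequence when the components have disjoint supports. Heavy-tailed analyses of mirror descent [4], [5] assume a bounded noise moment of some order above one. For the related predictive recursion, Martin and Tokdar [6] assume second moments of the ratios, and Dixit and Martin [7] weaken this by taking small harmonic steps. These results do not locate a stability boundary for Exp-SMD on i.i.d. data.

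We find that boundary for dictionaries in which each component has its own heavy tail. It lies inside the infinite-mean regime: for a common tail index, the critical value is $1-1/M$. It also shows that the first moment is the weakest power moment of the ratios that suffices for all $M$.

The closest earlier result is Kemperman's theorem [8] on oscillating random walks. A walk on the line that always jumps toward the origin, with tail indices $\alpha,\beta$ on the two sides, is recurrent if $\alpha+\beta>1$ and transient if $\alpha+\beta<1$. Our criterion agrees with his at $M=2$. Menshikov, Petritis and Wade [9] extended it by Lyapunov methods to several half-lines joined at a point. Our process has dimension $M-1$, is inhomogeneous in time, and has jumps that are capped in a state-dependent way. The potential we use is suggested by the classical product formula for intersections of independent regenerative sets [10], [11].

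**Notations:** $\Delta_M$ is the probability simplex, $M\ge2$, and $\|\cdot\|$ is the maximum norm. We write $\mathbb E_t$ for expectation given the past and $\mathbb E[X;A]$ for $\mathbb E[X1_A]$. We set $x_+=\max(x,0)$, and $x_+^{-b}=0$ for $x\le0$.

## II. Problem Statement

Let $\zeta_0,\zeta_1,\dots$ be i.i.d. from $P^*$, with every $f_j(\zeta)$ almost surely positive. Put
$$L_j=f_j(\zeta)/\min_i f_i(\zeta)\ge1,\qquad T_j(u)=P^*(L_j>u),$$
and suppose $\mathbb E\log L_j<\infty$. Up to an additive constant, cross-entropy minimization is
$$\textbf{(P1)}\qquad \min_{m\in\Delta_M}F(m),\qquad F(m)=-\mathbb E\log\langle m,L\rangle .$$
The function $F$ is convex and continuous. Let $m^*$ be a minimizer and $\mathcal E(m)=F(m)-F(m^*)$. The target $P^*$ need not be a mixture of the dictionary.

**Assumption II.1.** For each $j$, $\mathbb EL_j=\infty$ and $T_j$ is regularly varying with index $-\alpha_j$, where $0<\alpha_j\le1$. Given $L_j>u$, the vector $(L_i)_{i\ne j}$ converges in law to a finite random vector as $u\to\infty$.

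Thus an extreme observation favors one component at a time. For $M=2$ the second sentence holds automatically. The next assumption is used only for divergence.

**Assumption II.2.** There is a constant $C$ such that, whenever $m\in\Delta_M$ and $m_j=0$, the variable $L_j/\langle m,L\rangle$ has a density on $(C,\infty)$ bounded by $CT_j(u)/u$.

**Lemma II.3.** Under Assumption II.1, $m^*$ is unique and has positive entries.

All general results are proved in the Appendix.

## III. The Stochastic Mirror Descent Estimator

We use step sizes $\gamma_t=c(t+t_0)^{-a}$ with $c,t_0>0$ and $0<a\le1$, and write $\Gamma_t=\sum_{s<t}\gamma_s$.

> **Algorithm 1: Exp-SMD** [1], [2]
>
> **Inputs:** positive weights $m^0$, step sizes $\gamma_t$, observations $\zeta_t$.
>
> **For** $t=0,1,\dots$:
> $$g_j=\frac{f_j(\zeta_t)}{\sum_i m_i^tf_i(\zeta_t)},\qquad m_j^{t+1}=\frac{m_j^te^{\gamma_tg_j}}{Z_t},\qquad Z_t=\sum_i m_i^te^{\gamma_tg_i}.$$
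>
> **Output:** $m^N$, or the Cesàro mean $\tilde m^N=N^{-1}\sum_{t<N}m^t$.

We drop the time index when considering a single step. Define the *deficit* $d_j=\log(\max_i m_i/m_j)$ and the *jump* $J_j=\gamma g_j$. Then
$$g_j\le\min(L_j,1/m_j),\qquad \langle m,g\rangle=1,\qquad e^{d_j}\le1/m_j\le Me^{d_j},\tag{1}$$
$$d_j^{t+1}=d_j-J_j+\delta,\qquad \delta=\max_i(J_i-d_i)\ge0.\tag{2}$$

The following heuristic explains the threshold. The leading log-weight barely moves, while the trailing ones make heavy-tailed jumps and overshoot it. Log-weight $j$ therefore visits a set of levels resembling the range of an $\alpha_j$-stable subordinator, which has codimension $1-\alpha_j$. Recovery requires all $M$ sets to meet, and codimensions add.

## IV. Main Results: Stability Thresholds

A standard entropy argument handles ratios with finite mean.

**Proposition IV.1.** Suppose $\mathbb EL_j<\infty$ for all $j$. Then $\mathbb E\,\mathcal E\big(\sum_{t<N}\gamma_tm^t/\Gamma_N\big)\to0$. If $m^*$ is unique and has positive entries, then $m^t\to m^*$ almost surely.

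Our two theorems concern infinite means. Define
$$\Theta=\sum_{j=1}^M(1-\alpha_j).$$

**Theorem IV.2 (convergence).** Suppose Assumption II.1 holds and $\Theta<1$. For every schedule above and every positive $m^0$, we have $m^t\to m^*$ almost surely.

**Theorem IV.3 (divergence).** Suppose Assumptions II.1 and II.2 hold, every $\alpha_j<1$, and $\Theta>1$. Let $a<1$, or let $a=1$ and $c>1$. There is $\epsilon>0$ such that, from every positive $m^0$, the following hold together with positive probability:

1. $\min_jm_j^t\le\exp(-t^\epsilon)$ for all large $t$.
2. The Cesàro means $\tilde m^N$ do not converge to $m^*$.

By Lemma II.3, $\liminf_t\mathcal E(m^t)>0$ on this event, and $\mathbb E\,\mathrm{KL}(m^*\|m^N)$ grows at least polynomially in $N$.

The theorem covers both decaying schedules in [1], namely $0.1(1+t)^{-0.35}$ and $2/(\nu(t+1))$. In the latter, the strong convexity constant $\nu$ is at most one, because the Hessian of $F$ has a diagonal entry equal to one at each vertex. The condition $c>1$ cannot be removed, as the following analogue of the small-step result in [7] shows.

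**Proposition IV.4.** Let $a=1$, $c\le1$, $t_0\ge M(\log M+4)$, and let $m^0$ be uniform. If $m^*$ is unique, then $m^t\to m^*$ almost surely, without Assumptions II.1 and II.2.

## V. Examples

We first give a way to check the assumptions. Suppose $f_j=f_0\xi_j$ with $\xi_j\ge1$, and that the $\xi_j$ are independent given a label taking finitely many values. Suppose the conditional density of $\xi_j$ is $(c'+o(1))\bar T_j(u)/u$ as $u\to\infty$. Here $\bar T_j$ is decreasing, nonintegrable and regularly varying of index $-\alpha_j<0$, and $c'\ge0$ is positive for at least one label.

For $u>1$, the event $L_j>u$ is $\xi_j>u\min_{i\ne j}\xi_i$. On it, $(L_i)_{i\ne j}$ depends only on $(\xi_i)_{i\ne j}$. Conditioning on these variables and the label, dominated convergence gives $T_j\sim\text{const}\cdot\bar T_j$ and Assumption II.1. If $m_j=0$, then $L_j/\langle m,L\rangle=\xi_j/Y$ with $Y\ge1$ conditionally independent of $\xi_j$. Its conditional density is at most $C\bar T_j(uY)/u\le C\bar T_j(u)/u$, which gives Assumption II.2.

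In Examples 1 and 2, take any schedule allowed in Theorem IV.3.

**Example 1: Crossed Gaussians.** On $\mathbb R^M$, let $f_j=\mathcal N(0,I+(\rho-1)e_je_j^\top)$ with $\rho>1$. Let $P^*$ be any mixture of these with positive weights. Here $\xi_j=\exp((1-1/\rho)x_j^2/2)$. Under $f_j$ its density is proportional to $u^{-1-\alpha}(\log u)^{-1/2}$ with $\alpha=1/(\rho-1)$. Under the other components, $\alpha$ is replaced by $\alpha+1$. Proposition IV.1 covers $\rho<2$, and the theorems give the rest:
$$\text{almost sure convergence if }\ \rho<2+\frac1{M-1},\qquad \text{failure with positive probability if }\ \rho>2+\frac1{M-1}.$$

Given $q<1$, choose $M$ and $\rho$ with $q<\alpha<1-1/M$. Every ratio then has a finite $q$-th moment and the model is well specified, yet Exp-SMD fails. So the first moment in Proposition IV.1 cannot be lowered.

**Example 2: A critical bandwidth.** Let $f_j=\mathcal N(e_j,\sigma^2I)$, and let $P^*$ have independent standard exponential coordinates. Then $\xi_j=e^{x_j/\sigma^2}$ is Pareto with index $\sigma^2$. The minimizer is unique by linear independence and uniform by symmetry. Exp-SMD converges if $\sigma^2>1-1/M$ and fails with positive probability if $\sigma^2<1-1/M$.

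**Example 3: A rare symbol.** Categorical dictionaries lie outside our assumptions, but a direct calculation shows that failure can be likely. Take two symbols, uniform $m^0$, and $\gamma_t=0.1(1+t)^{-0.35}$. Put $x_t=\|d^t\|$.

Suppose $t\ge500$, $x_t\ge2$ and $\gamma_te^{x_t}\ge3x_t$. Observing the leading symbol adds at least $\gamma_t$ to $x_t$, and observing the other at least doubles it. So $\log(e^x/x)$ grows by at least $\gamma_t/2\ge\log(\gamma_t/\gamma_{t+1})$. The conditions therefore persist, and $x_t\to\infty$.

They hold if the first 500 symbols agree, since $\Gamma_{500}>8.5$ and $\gamma_{500}>0.011$. On Bernoulli$(10^{-3})$ data, Exp-SMD thus fails with probability at least $0.999^{500}>0.6$.

## VI. Conclusion and Future Work

Exp-SMD tolerates likelihood ratios of infinite mean, provided the shortfalls $1-\alpha_j$ sum to less than one. Beyond that point, reducing the constant in a schedule of order $t^{-a}$, $a<1$, does not restore almost sure convergence.

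We have not settled the critical case $\Theta=1$. Assumption II.1 also excludes dictionaries that mix light and heavy tails, or in which several components share one tail. The multi-scale grids of [1] call for such an extension.

## VII. Appendix

Constants $C$ never depend on the time or the current state. One-step estimates hold beyond a deterministic time, uniformly over the indicated states. By (1), the weights at each fixed time have a deterministic positive lower bound, so all potentials below are integrable. We use two classical results.

* **Robbins–Siegmund** [12]. If $X_t,Y_t,R_t\ge0$ are adapted, $\mathbb E_tX_{t+1}\le X_t-Y_t+R_t$, and $\sum R_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum Y_t<\infty$.
* **Karamata** [13]. For $0<\eta<\alpha_j$, $\mathbb E[L_j^\eta;L_j>u]=O(u^\eta T_j(u))$. If $\alpha_j<1$, then $\mathbb E\min(L_j,u)=O(uT_j(u))$.

### Proof of Lemma II.3

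Choose $\ell_0\ge1$ so that $P^*(\max_{i\ne j}L_i\le\ell_0\mid L_j>u)\ge1/2$ for all $j$ and all large $u$. Integrating in $u$ gives
$$\mathbb E\Big[L_j;\ \max_{i\ne j}L_i\le\ell_0<L_j\Big]=\infty.\tag{3}$$
Hence the $L_j$ satisfy no nontrivial linear relation, and $F$ is strictly convex. If $m_j=0$, the derivative of $F$ at $m$ toward vertex $j$ is $1-\mathbb E[L_j/\langle m,L\rangle]=-\infty$, so $m$ is not optimal. ∎

### Proof of Proposition IV.1

Let $D_t=\mathrm{KL}(m^*\|m^t)$, $G=\|g\|$, and $X=D_{t+1}-D_t=\log Z-\gamma\langle m^*,g\rangle$. Then $|X|\le\gamma G$. The inequality $\log x\le x-1$ and Hoeffding's lemma give
$$\mathbb E_tX\le-\gamma\mathcal E(m)+\mathbb E_t[\log Z-\gamma],\qquad 0\le\log Z-\gamma\le\min(\gamma G,\gamma^2G^2).\tag{4}$$
Since $G\le\|L\|$, dominated convergence makes the last expectation $o(\gamma)$ uniformly in $m$. Summing and using convexity proves the first claim.

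For the second claim, define the smoothed threshold
$$\chi_K(x)=\int_0^{(x-K)_+}\min(1,v^p)\,dv,$$
where $p$ is a large constant. For $|v|\le C\gamma$ and $\gamma\to0$, uniformly in $x$,
$$\begin{aligned}&\chi_K(x+v),\ \chi_K'(x+v)=O(\gamma^{p/2})&&\text{if }x<K+\sqrt\gamma,\\ &\chi_K(x+v)\sim\chi_K(x),\quad \chi_K'(x+v)\sim\chi_K'(x)&&\text{otherwise.}\end{aligned}\tag{5}$$

Fix a small $\epsilon>0$. By compactness, $\mathcal E(m)\ge c_\epsilon>0$ whenever $\mathrm{KL}(m^*\|m)\ge\epsilon$. On $\{D_t\le R\}$, for any fixed $R$, the weights are bounded below, so $G$ is bounded. There (4) and (5) give
$$\mathbb E_t\chi_\epsilon(D_{t+1})\le\chi_\epsilon(D_t)-\tfrac12c_\epsilon\gamma\chi_\epsilon'(D_t)+C\gamma^{p/2}.\tag{6}$$
If $D_t>\epsilon+2$, the increment of $\chi_\epsilon$ is at most $X+|X|1\{|X|>1\}$. The second term has mean $o(\gamma)$, so (6) holds there too.

Take $p>2/a$. By Robbins–Siegmund, $\chi_\epsilon(D_t)$ converges and $\sum\gamma_t\chi'_\epsilon(D_t)<\infty$, so the limit is zero. As $\epsilon$ is arbitrary, $D_t\to0$. ∎

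Stopping this argument when $D_t$ exceeds $R$ uses no moment assumption. Thus, whenever $m^*$ is unique and positive,
$$m^t\to m^*\quad\text{almost surely on }\{\sup\nolimits_t\|d^t\|<\infty\}.\tag{7}$$

### Two lemmas

Define the disjoint events
$$A_j=\Big\{\max_{i\ne j}L_i<\min(L_j,1/\gamma)\Big\}.$$
On $A_j$, every other jump is less than one. Both lemmas fix $j$, write $\alpha=\alpha_j$, and concern sequences whose index $n$ is mostly suppressed. Let $\nu_\kappa$ be the image of the measure $x^{-1-\alpha}dx$ on $(0,\infty)$ under $x\mapsto x/(1+\kappa x)$.

**Lemma VII.1.** Under Assumption II.1, suppose $\gamma\to0$, $u\to\infty$, $m$ converges, and $um_j\to\kappa<\infty$. Put $S=g_j/u$. Let $\psi$ be one of the following:

* (i) $\psi(s)=s^\eta1\{s>1\}$ with $0<\eta<\alpha$;
* (ii) $\psi(s)=\min(s,1)(1+|1-s|^{-\eta})$ with $0<\eta<1$, provided $\alpha<1$, $\kappa=0$ and Assumption II.2 holds.

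Suppose $\phi_n\le C\psi$, and that off a finite subset of $(0,\infty)$ the $\phi_n$ converge locally uniformly to a continuous $\phi$. Then, for some $c_*>0$,
$$\mathbb E[\psi(S);A_j^c]=o(T_j(u)),\qquad \limsup\frac{\mathbb E[\phi_n(S);A_j]}{T_j(u)}\le c_*\int\phi\,d\nu_\kappa .$$
The second bound also holds with $A_j\cap\{L_j>\ell\}$ in place of $A_j$, for any fixed $\ell$.

*Proof.* Write $S=X/(1+um_jX)$, where $X=L_j/(uY)$ and $Y=\sum_{i\ne j}m_iL_i\ge1-m_j$. By Assumption II.1, given $L_j>\epsilon u$, the pair $(L_j/u,Y)$ converges to a Pareto variable and an independent finite $\bar Y\ge1$. Hence
$$P^*(X>x)/T_j(u)\to x^{-\alpha}\,\mathbb E\bar Y^{-\alpha}.$$
So the law of $S$, divided by $T_j(u)$, converges weakly on each $(\epsilon,\infty)$ to $c_*\nu_\kappa$, with $c_*=\alpha\mathbb E\bar Y^{-\alpha}$. Since $S\le L_j/u$, tightness of the other ratios gives $P^*(S>\epsilon,A_j^c)=o(T_j(u))$. Also, $S>\epsilon$ eventually implies $L_j>\ell$.

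This proves the claims with $S$ restricted to $[\epsilon,1/\epsilon]$ minus the $\epsilon$-neighborhoods of the exceptional points and of $1$. Consider the contribution of the omitted region to $\mathbb E\psi(S)/T_j(u)$. Its limit superior tends to zero with $\epsilon$: use Karamata near $0$ and $\infty$, and weak convergence near points where $\psi$ is bounded. Near $1$ in case (ii), Assumption II.2 bounds the density of $S$ by $CT_j(u)$, so the contribution is $O(\epsilon^{1-\eta})$. Let $\epsilon\to0$. ∎

We now define the potential. Fix $b_i\in(0,1)$ with sum $B$, such that $B-b_i<1$ for every $i$. Take a cutoff $k\ge0$, positive if $B\ge1$. For $z\in[0,\infty)^M$, put
$$h_i(x)=\max(x,k)^{-b_i}1\{x>0\},\qquad \Pi_z(y)=\prod_ih_i(y+z_i).$$
Let $z^\circ$ be obtained from $z$ by lowering coordinate $j$ by $v\in[0,z_j]$ and raising all other coordinates by $w\ge0$. Define
$$I_j(z;v,w)=\int_0^\infty(\Pi_{z^\circ}-\Pi_z)\,dy .$$
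For a deficit vector $d$ with $d_j>0$, the relevant scales are
$$r_j=\max(d_j,k),\qquad \omega_j=r_j\prod_i(r_j+d_i)^{-b_i}.$$
Substituting $r_jy$ for $y$ and dividing the integral by $\omega_j$ produces the *normalized factors* $(r_j+d_i)^{b_i}h_i(r_jy+z_i)$. They satisfy
$$(r_j+d_i)^{b_i}h_i(r_jy+z_i)\le2\max(1,y^{-b_i})\quad\text{if }r_j+d_i\le2(r_j+z_i).\tag{8}$$

**Lemma VII.2.** Every sequence of pairs $(d,k)$ with $d_j>0$ has a subsequence along which $d_j/r_j\to\bar d$ and the following holds. There is a function $\phi$, continuous off $\bar d$, such that $I_j(z;v,w)/\omega_j\to\phi(s)$ whenever $s\ne\bar d$ and
$$\|z-d\|=o(r_j),\qquad v/r_j\to\min(s,\bar d),\qquad w/r_j\to(s-\bar d)_+ .$$
Moreover:

* (a) if $b_j>1-\alpha$ and $k=0$, then $\int\phi\,d\nu_\kappa>0$ for every $\kappa\ge0$;
* (b) if $b_j<1-\alpha$, then $\int\phi\,d\nu_0<0$.

The integrals may be infinite.

*Proof.* Write $b=b_j$. Pass to a subsequence on which $k/r_j\to\bar k$ and every $d_i/r_j$ converges in $[0,\infty]$. Then $\max(\bar k,\bar d)=1$. Each normalized factor converges pointwise, to $1$ if $d_i/r_j\to\infty$.

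Let $W(y)$ be $(1+\bar d)^b$ times the limiting product over $i\ne j$. It is positive, continuous and nonincreasing, and by (8) it is integrable near zero. It vanishes at infinity because some $i\ne j$ has $d_i=0$.

For $s\ne\bar d$, the normalized integrand of $I_j$ is $O(y^{b-B}+y^{-b})$ near zero. It is $O(y^{-1-b})$ at infinity, since each factor has logarithmic derivative $O(1/y)$. Dominated convergence, followed by a shift of $y$ when $s>\bar d$, gives
$$\phi(s)=\int_0^\infty W(y)\,[h(y+\bar d-s)-h(y+\bar d)]\,dy,\qquad h(x)=\max(x,\bar k)^{-b}1\{x>0\}.$$

The signs come from the identity
$$\int_0^\infty[(1-s)_+^{-b}-1]\,s^{b-2}ds=\lim_{\epsilon\to0}\frac{(1/\epsilon-1)^{1-b}-(1/\epsilon)^{1-b}}{1-b}=0.$$
The integrand is positive below $1$ and negative above $1$. Multiplying it by $s^{1-b-\alpha}$ shows that
$$\int_0^\infty[(1-s)_+^{-b}-1]\,s^{-1-\alpha}ds\quad\text{has the sign of }b+\alpha-1.\tag{9}$$
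Put $\mathcal G(x)=\int[h(x-s)-h(x)]\,\nu_\kappa(ds)$ for $x>0$.

(a) If $\kappa x\ge1$, then $s<x$ for $\nu_\kappa$-almost every $s$, so $\mathcal G(x)>0$. Otherwise, write $s=\xi/(1+\kappa\xi)$ and note that
$$(1-s/x)_+^{-b}\ge\big(1-\xi(1/x-\kappa)\big)_+^{-b}.$$
Scaling and (9) again give $\mathcal G(x)>0$. The negative part of the integrand in $\mathcal G(x)$ integrates to at most $x^{-b-\alpha}/\alpha$, and $b+\alpha>1$. Fubini therefore gives $\int\phi\,d\nu_\kappa=\int W(y)\mathcal G(y+1)\,dy>0$.

(b) For $x\le\bar k$, $\mathcal G(x)<0$ because $h(x)$ is maximal. For $x>\bar k$, the same follows from $h(x-s)\le(x-s)_+^{-b}$ and (9).

Write $\phi=\int\phi_Y\,\mu(dY)$, where $\mu=-dW$ and
$$\phi_Y(s)=\int_0^Y[h(y+\bar d-s)-h(y+\bar d)]\,dy.$$
The quantity $\int[h(x-s)-h(x)]_+\nu_0(ds)$ is bounded for $x>\bar d$. Hence $\int\phi_Y\,d\nu_0=\int_0^Y\mathcal G(y+\bar d)\,dy<0$, and $\int(\phi_Y)_+d\nu_0\le CY$. Also $\phi_Y(s)\le\int_{\bar d-s}^{\bar d}h\le C\min(s,1)$, so $\int(\phi_Y)_+d\nu_0\le C\min(Y,1)$. This bound is $\mu$-integrable because $\int_0^1W<\infty$. A second use of Fubini proves (b). ∎

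### Proof of Theorem IV.2

**Setup.** Choose $b_j>1-\alpha_j$ with $B<1$, set $k=0$, and define
$$V(z)=\int_0^\infty\Big[y^{-B}-\prod_j(y+z_j)^{-b_j}\Big]dy .$$
This function is nonnegative, increasing, concave and homogeneous of degree $1-B$. It tends to infinity with $\|z\|$. For $z_j>0$, the derivative $\partial_jV$ is nonincreasing in every coordinate and homogeneous of degree $-B$. Also
$$V(z+w\mathbf 1)-V(z)=\int_0^w\Pi_z\le Cw^{1-B}.\tag{10}$$

Let $C_0=eM$. By (3), choose $\ell$ so that, for all $j$,
$$\mathbb E[L_j;A_j^0]\ge16\ell_0C_0,\qquad A_j^0=\Big\{\max_{i\ne j}L_i\le\ell_0<L_j\le\ell\Big\}.$$
For small $\gamma$, $A_j^0\subset A_j$. Put $K=2+\log\ell$ and $\chi=\chi_K$, and call $j$ *active* if $d_j\ge K+\sqrt\gamma$. For active $j$ we have $\langle m,L\rangle\le2\ell_0$ on $A_j^0$, so
$$\mathbb E_t[J_j;A_j^0]\ge8C_0\gamma.\tag{11}$$
Let $z^t=\chi(d^t)$ coordinatewise. We will prove
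$$\mathbb E_tV(z^{t+1})\le V(z^t)+C\gamma_t^{p(1-B)/2}.\tag{12}$$
All sums below run over active indices.

**Step 1: The motion of the leader.** Put $\hat z=\chi(d+C_0\gamma\mathbf 1)$. Raising the inactive coordinates of $z$ to those of $\hat z$ costs at most $C\gamma^{p(1-B)/2}$, by (5) and (10). The resulting vector is at least $\hat z/2$, so $\partial_jV$ there is at most $2\partial_jV(\hat z)$. Concavity and (5) give
$$V(\hat z)-V(z)\le C\gamma^{p(1-B)/2}+4C_0\gamma\sum_j\chi'(d_j)\,\partial_jV(\hat z).\tag{13}$$

**Step 2: A pathwise bound.** If $d_i\le1$, then $J_i\le C_0\gamma$ by (1). So $J_i-d_i>C_0\gamma$ forces $J_i>1$. This in turn forces $L_i>1/\gamma$ and $d_i>\log(1/(M\gamma))$, and in particular $i$ is active. Put
$$w_j=(J_j-d_j)_+,\qquad v_j=\hat z_j-\chi(d_j+C_0\gamma-J_j).$$
Then $\delta\le C_0\gamma+\max_{j\text{ active}}w_j$, where an empty maximum is zero. On $A_j$ we have $\delta\le C_0\gamma+w_j$. Since $\chi$ is nondecreasing and 1-Lipschitz, (2) and (10) give
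$$V(z^{t+1})-V(\hat z)\le\sum_j\Big[-I_j(\hat z;v_j,w_j)1_{A_j}+1_{A_j^c}\int_0^{w_j}\Pi_{\hat z}\Big].\tag{14}$$

**Step 3: Bounded jumps cancel the leader's motion.** If $L_j\le\ell$, then $w_j=0$ and $v_j\ge\frac12\chi'(d_j)J_j$. Concavity gives $-I_j\le-v_j\partial_jV(\hat z)\le0$. By (11),
$$\mathbb E_t[-I_j;\ A_j,\ L_j\le\ell]\le-4C_0\gamma\chi'(d_j)\,\partial_jV(\hat z).$$
This cancels the sum in (13).

**Step 4: Large jumps have nonpositive drift.** It remains to show that, for active $j$ and small $\gamma$,
$$R_j:=\mathbb E_t[-I_j;\ A_j,\ L_j>\ell]+\mathbb E_t\Big[\int_0^{w_j}\Pi_{\hat z};\ A_j^c\Big]\le0.$$
If $\gamma/m_j\le d_j$, then $w_j=0$ surely and this is clear.

Otherwise, suppose $R_j>0$ along a sequence of states with $\gamma\to0$ and $\gamma/m_j>d_j$. By (1), $r_j=d_j\to\infty$, so $\|\hat z-d\|=o(r_j)$. Put $u=d_j/\gamma$. Then $um_j<1$ and $S=J_j/d_j$. Monotonicity of $V$, (10) and (8) give
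$$-I_j\le\int_0^{w_j}\Pi_{\hat z}\le C\omega_j\int_0^{(S-1)_+}\frac{\max(1,y^{b_j-B})}{(1+y)^{b_j}}\,dy\le C\omega_jS^{1-b_j}1\{S>1\}.$$
Since $1-b_j<\alpha_j$, Lemmas VII.1(i) and VII.2(a) apply along a subsequence. They give
$$\limsup\frac{R_j}{\omega_jT_j(u)}\le-c_*\int\phi\,d\nu_\kappa<0,$$
a contradiction. This proves (12).

**Conclusion.** Choose $p$ with $ap(1-B)>2$. By Robbins–Siegmund, $V(z^t)$ converges almost surely. The deficits are therefore almost surely bounded, and Lemma II.3 and (7) finish the proof. ∎

### Proof of Theorem IV.3

**Setup.** Choose $b_j$ proportional to $1-\alpha_j$, with $B$ slightly above one. Then $b_j<1-\alpha_j$ and $B-b_j<1$ for all $j$. Put $K_t=\log^2t$ and $k_t=\log^3t$. For cutoff $k$, let $H(z)=\int_0^\infty\Pi_z$.

Let $R=\max(\|z\|,k)$ and let $z_l$ be the largest coordinate. Then $(y+R)^{-B}\le\Pi_z(y)\le y^{b_l-B}\max(y,R)^{-b_l}$, so
$$H(z)\asymp\max(\|z\|,k)^{1-B}.\tag{15}$$
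Let $H_t=H((d^t-K_t)_+)$ with cutoff $k_t$, so that $H_t\asymp\max(\|d^t\|,k_t)^{1-B}$. Let $l$ be an index of largest deficit at time $t$, and put $\tau_t=T_l(\|d^t\|/\gamma_t)$. Steps 1–3 show that, for some $c_1>0$,
$$\mathbb E_tH_{t+1}\le(1-c_1\tau_t)H_t\qquad\text{whenever }\|d^t\|\ge k_t.\tag{16}$$

Raising the cutoff lowers $H$, so we use $k=k_t$ at both times. Relabel so that $0=d_1\le\dots\le d_M$, where $d_M\ge k$. Put $K=K_{t+1}$ and $z=(d-K)_+$. Now call $j$ *active* if $d_j>K_t$. Sums again run over active indices.

**Step 1: Lowering one coordinate.** Let $j$ be active. Suppose $0\le\tilde z\le d$, and $\tilde z_i\ge d_i-2K$ for $i\ge j$. We claim that, for $0\le v\le\tilde z_j$,
$$I_j(\tilde z;v,0)\le C\omega_jv/r_j,\qquad\text{provided }j<M\text{ or }v\le d_M/2.\tag{17}$$
Bound (8) applies to every factor $i\ne j$. If $v\le r_j/2$, the normalized factor $j$ changes by at most $C(v/r_j)(1+y)^{-1-b_j}$, and (17) follows. If $v>r_j/2$, then $j<M$ and the normalized factor $M$ is bounded. The integrand is then $O(y^{b_M-B})$ near zero and $O(y^{-1-b_j})$ at infinity, and (17) follows again.

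Lowering coordinates in the order $1,\dots,M$ allows us to add these bounds. In particular,
$$H(z)-H_t\le C\sum_j\omega_j(K_{t+1}-K_t)/r_j .$$

**Step 2: A pathwise bound.** Put
$$S_j=J_j/r_j,\qquad v_j=\min(z_j,J_j),\qquad w_j=(J_j-d_j-K-1)_+,$$
and $\psi(s)=\min(s,1)(1+|1-s|^{1-B})$. Let $z'=(d^{t+1}-K)_+$. By (2), $z_i'\ge z_i-v_i$ for all $i$.

Suppose $A_j$ occurs for an active $j$. For $i\ne j$ we have $J_i<1$, and $\delta\ge J_j-d_j$ gives $z_i'\ge z_i-v_i+w_j$. First lower each coordinate $i\ne j$ by $v_i$, at total cost at most $C\sum_{i\ne j}\omega_i\psi(S_i)$. The remaining cost is at most $\omega_j\phi_j(S_j)$, where
$$\phi_j(s)=\sup_{\tilde z}I_j(\tilde z;v_j,w_j)/\omega_j\quad\text{evaluated at }J_j=sr_j.$$
The supremum is over $\tilde z_j=z_j$ and $(z_i-1)_+\le\tilde z_i\le z_i$ for $i\ne j$.

We have $\phi_j\le C\psi$. If $j<M$ or $s\le1/2$, this follows from (17), since raising coordinates lowers $H$. Otherwise the moved vector has norm at least $|d_M-J_M|-K-1$. As $k\ge K+1$, (15) bounds its potential by
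$$C|d_M-J_M|^{1-B}\le C\omega_M\psi(s).\tag{18}$$

Suppose instead that no active $A_j$ occurs. If $S_M\le1/2$, then (17) gives $H(z')-H(z)\le C\sum_j\omega_j\psi(S_j)$. If $S_M>1/2$, use $d_M^{t+1}-d_1^{t+1}=d_M-J_M+J_1$ and $J_1\le M\gamma$. These give $\|z'\|\ge|d_M-J_M|-K-1$, so (18) with $s=S_M$ bounds $H(z')$. In all cases,
$$H_{t+1}-H_t\le\sum_j\omega_j\Big[\phi_j(S_j)1_{A_j}+C\psi(S_j)1_{A_j^c}+C\frac{K_{t+1}-K_t}{r_j}\Big].\tag{19}$$

**Step 3: Taking expectations.** Put $u=r_j/\gamma$. We claim that bracket $j$ in (19) has mean at most $-c_2T_j(u)$, for some $c_2>0$. If not, there is a sequence of states with $t\to\infty$ and a fixed labeling along which the mean divided by $T_j(u)$ has nonnegative limit inferior.

Since $d_j>\log^2t$, we have $um_j\le r_je^{-d_j}/\gamma\to0$. The last term of the bracket is $O(u^{-1}\log u)=o(T_j(u))$. Along a subsequence, Lemmas VII.1(ii) and VII.2(b) then bound the limit superior by $c_*\int\phi\,d\nu_0<0$, a contradiction.

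Keeping only the term $j=M$ and using $\omega_M\asymp H_t$ proves (16).

**Step 4: Escape from a distant state.** Choose $\sigma\in(0,1)$ with $(\sigma+a)\max_j\alpha_j<1$. Put $\beta=\sigma(B-1)/2<1$ and $U_t=t^\beta H_t$.

If $k_t\le\|d^t\|\le t^\sigma$, then $c_1\tau_t\ge1/t$ for large $t$. If $\|d^t\|>t^\sigma$, then $U_t\le Ct^{-\beta}$. In both cases (16) gives
$$\mathbb E_tU_{t+1}\le U_t+Ct^{-1-\beta}.$$
For large $t$, the inequality $U_t\le1$ implies $\|d^t\|\ge t^{\sigma/3}>k_t$.

Suppose $\|d^{t_1}\|\ge t_1$ at a large time $t_1$, so that $U_{t_1}\le1/4$. Stop the process when $U_t$ first exceeds one. By the maximal inequality for nonnegative supermartingales, it is never stopped with conditional probability at least $1/2$. On this *escape event*, assertion 1 holds with $\epsilon=\sigma/3$.

**Step 5: Reaching a distant state.** By (3), the event $\{L_j\ge\lambda\max_{i\ne j}L_i\}$ has positive probability for every $j$ and every $\lambda>1$. On it, for $i\ne j$,
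$$J_j-J_i\ge(1-1/\lambda)\,\gamma\max\Big(1,\frac1{m_j+1/\lambda}\Big).$$
Let the first $t$ observations favor component 1 in this way, with $\lambda$ large and fixed. The condition on the schedule gives, for some $\eta>0$ and all large $t$,
$$x:=\log(m_1^t/m_2^t)\ge(1-1/\lambda)\Gamma_t-C\ge(1+2\eta)\log t.$$
One observation favoring component 2, with $\lambda$ large enough depending on $t$, now gives $\log(m_2/m_1)\ge\gamma_te^x/2-x\ge t^\eta$. One more favoring component 1 gives $\|d^{t+2}\|\ge t+2$ in the same way. This finite sequence has positive probability, so the escape event does too.

**Step 6: The Cesàro mean.** Fix a large constant $R$. We first show that, almost surely on the escape event, $t\tau_t\le R$ infinitely often.

From any large deterministic time, stop when $t\tau_t\le R$ or $\|d^t\|<k_t$. By (16), the stopped process $t^{c_1R/2}H_t$ is a nonnegative supermartingale, hence almost surely bounded. If it is never stopped, $\|d^t\|$ grows at least like $t^{c_1R/(2(B-1))}$. For large $R$ this forces $t\tau_t\to0$, a contradiction.

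At a time with $t\tau_t\le R$, let $l$ have the largest deficit and put $u=\|d^t\|/\gamma_t$. Markov's inequality and Karamata give
$$P\Big(\sum_{t\le s\le(1+\vartheta)t}L_l(\zeta_s)>\frac u2\ \Big|\ \text{past}\Big)\le\frac{2(\vartheta t+1)\,\mathbb E\min(L_l,u)}{u}\le C\vartheta R\le\frac12$$
for a small fixed $\vartheta>0$ and large $t$. Outside this event, (1) and (2) keep $d_l$ at least $\|d^t\|/2$ throughout the window $[t,(1+\vartheta)t]$.

Apply the conditional Borel–Cantelli lemma to successive disjoint windows of this kind. Almost surely on the escape event, there are infinitely many windows along which the average weight of some fixed component tends to zero. If $\tilde m^N\to m^*$, the window averages would also tend to $m^*$, whose entries are positive. This proves assertion 2. ∎

### Proof of Proposition IV.4

We show by induction that every jump is at most one. Suppose this holds before time $t$. For $s<t$, the bound $e^x\le1+x+x^2$ on $[0,1]$ and (1) give
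$$Z_s-1-\gamma_s\le\sum_jm_j^s(J_j^s)^2\le\gamma_s\min\Big(1,\sum_jJ_j^s\Big).$$
Therefore, for $n\le t$,
$$\sum_{s<n}J_j^s=\log(Mm_j^n)+\sum_{s<n}\log Z_s\le\log M+2\Gamma_n.$$
Summation by parts yields
$$\sum_{s<t}\gamma_sJ_j^s\le\gamma_0\log M+2\sum_s\gamma_s^2\le\frac{\log M+4}{t_0}\le\frac1M.$$
Hence $\sum_{s<t}(Z_s-1-\gamma_s)\le1$, and
$$\prod_{s<t}Z_s\le e\prod_{s<t}(1+\gamma_s)\le\frac{e(t+t_0)}{t_0}.$$
So $m_j^t\ge t_0/(eM(t+t_0))\ge\gamma_t$, which closes the induction.

It follows that $\sum_t(\log Z_t-\gamma_t)\le1$. By (4) and Robbins–Siegmund, $D_t$ converges and $\sum_t\gamma_t\mathcal E(m^t)<\infty$ almost surely. A subsequence of $m^t$ therefore tends to $m^*$, and the limit of $D_t$ is zero. ∎
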